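# THE MAX-CUT PROBLEM ON GRAPHS WITH PRESCRIBED CYCLE LENGTHS

Claude

*Autonomous unpublished manuscript*

Let $L$ be an arbitrary set of positive integers and let $\mathcal G_L$ be the class of graphs all of whose cycle lengths belong to $L$. Let $h_L(n)$ be the largest $N$ such that $L$ contains $d,2d,\dots,Nd$ for some odd $d\le n/N$. We solve the max-cut problem on $n$-node graphs in $\mathcal G_L$ in time $2^{((h_L(n)+1)\log n)^{O(1)}}$. Conversely, every unweighted instance with $h_L(n)$ edges reduces to a graph in $\mathcal G_L$ with at most $2n$ nodes. Under a nonuniform hardness hypothesis, the problem on $\mathcal G_L$ is therefore solvable in quasi-polynomial time if and only if $h_L$ is polylogarithmically bounded. The method also shows that an $n$-node graph of treewidth at least $(N\log n)^c$, where $c$ is an absolute constant, has cycles of lengths exactly $d,2d,\dots,Nd$ for some $d$.

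*Key words:* Max-Cut Problem, Cycle Lengths, Homogeneous Progressions, Treewidth, Quasi-Polynomial Algorithms.

## 1. Introduction

All graphs in this paper are finite, undirected and simple. We write $G=[V,E]$ and $n=|V|$, and we assume $n\ge3$ in all bounds. The number of edges of a path or cycle $C$ is $|C|$. Logarithms are to base 2. Given weights $c_e>0$, the *max-cut problem* asks for a partition of $V$ into two parts that maximizes the weight of the edges between them.

The problem is NP-hard even for unit weights, cf. Garey, Johnson and Stockmeyer [5]. Grötschel and Nemhauser [9] showed that it becomes polynomial when all odd cycle lengths above a fixed bound are forbidden. Hsu, Ikura and Nemhauser [10] had proved the same for the stable set problem. Later work replaces the bound on lengths by a bound on a width that disregards bipartite parts of the graph, cf. Gollin and Wiederrecht [8], Jaffke, Morelle, Sau and Thilikos [13] and, for stable sets, Choi et al. [2].

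We return to the lengths themselves and ask: *which sets of cycle lengths have to be forbidden to make the max-cut problem easy?* For a set $L$ of positive integers, let $\mathcal G_L$ be the class of graphs whose cycle lengths all lie in $L$. We assume no regularity of $L$. The widths just mentioned need not be bounded on $\mathcal G_L$ even if $L$ is very thin. For instance, if $L$ consists of the sums of distinct powers of 3, then every graph can be turned into a member of $\mathcal G_L$ by replacing its edges with odd paths.

The answer depends on a single function,
$$h_L(n):=\max\{N\ge 0:\ d,2d,\dots,Nd\in L\text{ for some odd } d \text{ with } Nd\le n\}.$$
If $d,2d,\dots,Nd\in L$ and $d$ is odd, then any instance with $N$ edges can be moved into $\mathcal G_L$ by replacing each edge with a path of length $d$. We show that this is essentially the only source of difficulty. One algorithm, which does not need to know $L$, solves the problem on $\mathcal G_L$ in time $2^{((h_L(n)+1)\log n)^{O(1)}}$; see Theorem (6.5). Under a nonuniform hardness hypothesis, this identifies the sets $L$ that admit quasi-polynomial algorithms and those that admit algorithms of time $2^{n^{o(1)}}$; see Theorem (7.2). For example, forbidding a random millionth of the odd lengths almost surely gives a quasi-polynomial problem, while forbidding all odd lengths with odd binary digit sum leaves it NP-hard.

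The algorithm rests on a result about cycle lengths. Thomassen [20] proved that large treewidth forces a cycle of length divisible by a given integer, and Gollin et al. [7] showed that it forces many disjoint cycles of different lengths. Long intervals of even lengths are forced by large average degree, cf. Liu and Montgomery [15]. The sets of forbidden lengths that bound the average degree or the chromatic number were recently determined by Liu, Yu and Zeng [16]. We need lengths in the exact ratio $1:2:\dots:N$, in graphs that may be subdivided arbitrarily. Theorem (3.2) shows that treewidth $(N\log n)^c$ suffices, and the dependence on $\log n$ cannot be dropped. We know of no earlier result of this kind.

The idea is as follows. Among many disjoint cycles there is one whose length $a$ is, in many disjoint ways, a signed sum of the lengths of the others. We attach the others to it as detours and use them to add copies of $a$. The attaching paths have uncontrolled lengths, but the sunflower lemma arranges the detours in groups of equal cost $\lambda$. With $j$ groups we reach the length $j(a+\lambda)$. Sections 2 and 3 carry this out. Sections 4 and 5 show that $a+\lambda$ can be made odd unless the graph splits along few nodes and a bipartite block. Section 6 turns this splitting into an algorithm, and Section 7 gives the lower bounds.

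## 2. Switches

In Sections 2 to 5 we fix an integer $N\ge1$ and an even integer $q\ge2$, and put
$$b:=\lceil\log q\rceil,\qquad R:=4Nb^2,\qquad T:=216Rb+1 .$$
A *progression* in $G$ is a sequence of cycles $D_1,\dots,D_N$ with $|D_j|\equiv j|D_1|\pmod q$ for all $j$. It is *odd* if $|D_1|$ is odd. For $q=2Nn$ these congruences are equalities.

We begin with two additive lemmas. The first is the usual greedy argument with dissociated sets. The second uses sunflowers in the manner of Erdős and Sárközy [4].

**(2.1) Lemma.** *Let $v_1,\dots,v_T\in\mathbb Z_q^s$, where $s\le9$. Call an index $t$ spanned if there are $12R$ pairwise disjoint, possibly empty, sets $I\subseteq\{1,\dots,t-1\}$, each satisfying $v_t=\sum_{i\in I}\pm v_i$ for suitable signs. Then fewer than $T/2$ indices are not spanned.*

**Proof.** We scan the indices in order and maintain $12R$ disjoint sets of indices, initially empty, in each of which different subsets have different sums. Such a set has at most $9b$ elements. If $t$ is not spanned, then one of these sets has no subset with signed sum $v_t$, and $t$ can be added to that set. This happens at most $108Rb<T/2$ times. □

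We call the $12R$ sets $I$ the *spanning sets* of $t$.

**(2.2) Lemma.** *For any $p_1,\dots,p_R\in\mathbb Z_q$ there are $2N$ pairwise disjoint nonempty sets of indices on which the $p_i$ have the same sum.*

**Proof.** There are at least $(R/b)^b=(4Nb)^b$ sets of $b$ indices. Since $q\le2^b$, at least $(2Nb)^b>b!\,(2N-1)^b$ of them have the same sum. By the sunflower lemma of Erdős and Rado [3], some $2N$ of these have all their pairwise intersections equal. Remove this common intersection from each of them. □

Let $C_0$ and $C_1$ be cycles, possibly equal, that contain a common path $P$. A *switch* consists of a subpath $S$ of $P$ with at least one edge and two paths $Q,Q'$ of length at least two. The paths $Q,Q'$ have the same ends as $S$ and no other node on $C_0\cup C_1$. The *gap* of the switch is $|Q'|-|Q|$. Switches play the part of the adjusters in [15].

Switches are *independent* if their graphs $S\cup Q\cup Q'$ are pairwise node-disjoint. In either cycle we may then replace any of the paths $S$ by the corresponding $Q$ or $Q'$, and the result is a cycle. A set of switches *represents* an integer $a$ if some signed sum of its gaps is congruent to $a$ modulo $q$.

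**(2.3) Lemma.** *Suppose a family of independent switches has $2R$ pairwise disjoint subsets, of which $R$ represent $|C_0|$ and $R$ represent $2|C_1|$. Then $G$ has a progression in which $|D_1|$ has the parity of $|C_1|$.*

**Proof.** Put $a_0:=|C_0|$ and $a_1:=|C_1|$, and compute modulo $q$. By exchanging $Q$ and $Q'$ where necessary, we may assume that all signs are positive.

Form $R$ *units*, each consisting of one subset of each kind. Replacing $S$ by $Q$ throughout unit $i$ changes the length of either cycle by some amount $p_i$. Using $Q'$ instead of $Q$ in the first subset of the unit adds a further $a_0$. Doing so in the second subset adds a further $2a_1$.

By (2.2) there are $2N$ disjoint nonempty sets of units on which the $p_i$ have the same sum $p$. Join these sets in pairs to obtain $N$ *groups*, each with at least two units. Put $\lambda:=2(p+a_0)$. Each group can, independently of the others, change the length by any of the amounts
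$$0,\qquad \lambda,\qquad \lambda-a_0,\qquad \lambda+2a_1 .$$

For odd $j\le N$, start from $C_1$ and use $j$ groups. Let $(j-1)/2$ of them contribute $\lambda+2a_1$ and the others $\lambda$. For even $j\le N$, start from $C_0$ and use $j$ groups. Let $j/2$ of them contribute $\lambda+2a_1$, one $\lambda-a_0$, and the others $\lambda$. In both cases we obtain a cycle $D_j$ with $|D_j|\equiv j(a_1+\lambda)$. Since $\lambda$ and $q$ are even, $|D_1|$ has the parity of $a_1$. □

## 3. Cycles in grids

A *model* of a graph $\Gamma$ in $G$ consists of disjoint trees $\tau_v\subseteq G$, one for each node $v$ of $\Gamma$, and a path from $\tau_u$ to $\tau_v$ for each edge $uv$. The internal nodes of such a path lie on no tree and on no other of these paths.

Let $\Delta$ be a subgraph of $\Gamma$ of minimum degree at least two. Its *lift* $\hat\Delta$ consists of the paths of its edges and, for each of its nodes $v$, the smallest subtree of $\tau_v$ that joins the ends of these paths. Disjoint subgraphs have disjoint lifts, and 2-connected subgraphs have 2-connected lifts. If $\Delta$ has maximum degree at most three, then $\hat\Delta$ is a subdivision of $\Delta$. The node of $\hat\Delta$ corresponding to a node $v$ of degree three then depends only on the three edges of $\Delta$ at $v$.

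A cycle of $\Gamma$ is called *odd* if its lift has odd length. Choose a root in each tree, and give the edge $uv$ the parity of the path between the roots of $\tau_u$ and $\tau_v$ that runs along $uv$. The parity of a cycle is the sum of the parities of its edges. In particular, a subgraph without odd cycles has a bipartite lift.

To *mark* a cycle $Z$ of $\Gamma$, we choose three of its nodes and, at each of them, an edge not in $Z$. The three marked edges branch off from $\hat Z$ at three distinct nodes. Let $\alpha_i$ be the length of the arc of $\hat Z$ that joins two of these nodes and avoids the $i$-th. The *profile* of $Z$ is the vector $(g_1,g_2,g_3)$ with $g_i:=|\hat Z|-2\alpha_i$. Thus
$$g_1+g_2+g_3=|\hat Z|. \tag{1}$$

Let $C_0,C_1$ be cycles of $\Gamma$ that are disjoint from $Z$ and contain a common path $P$. A *leg* of $Z$ is a path that starts with a marked edge, ends at an internal node of $P$, and has no internal node on $Z\cup C_0\cup C_1$. Take two disjoint legs starting with the marked edges other than the $i$-th. Together with the two arcs of $Z$ between them, they give a switch for $\hat C_0,\hat C_1$ with gap $g_i$. The gap does not depend on the routes of the legs.

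From now on $\Gamma$ is a rectangular grid, possibly with additional edges between nodes of its top row, and a model of $\Gamma$ in $G$ is given. The additional edges are called *handles*. The node $(x,r)$ lies in column $x$ and row $r$. Columns are numbered from left to right and rows downward, both starting from 0.

We shall twice use the following *left routing*. Let $P$ be a segment of row $\rho$ with left end $(x,\rho)$ and at least $2T+1$ edges. Suppose at most $2T$ legs descend in distinct columns to the left of $x$. The $i$-th of them from the right goes down to row $\rho+i$, then right to column $x+i$, and then up to $P$. These paths are nested, hence disjoint, and consecutive legs end at consecutive nodes of $P$.

**(3.1) Lemma.** *Suppose $\Gamma$ has $T$ disjoint cycles without nodes below row $\rho$, each containing a segment of row $\rho$ with at least $2T+1$ edges. Suppose also that there are at least $2T$ rows below row $\rho$. Then $G$ has a progression. If all $T$ cycles are odd, then $G$ has an odd progression.*

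**Proof.** Number the cycles $Z_1,\dots,Z_T$ in the left-to-right order of their segments. Mark each cycle by the downward edges at the three leftmost nodes of its segment. Apply (2.1) to the profiles and choose a spanned index $t$. Put $C_0:=C_1:=Z_t$, and let $P$ be the segment of $Z_t$.

Select $9R$ spanning sets of $t$, and assign each of the three coordinates to $3R$ of them. If $s$ lies in a set with coordinate $i$, give $Z_s$ the two legs for the gap $g_i$, using the left routing. The two legs of one cycle are consecutive, so the resulting switches are independent. The switches of a set with coordinate $i$ represent the $i$-th coordinate of the profile of $Z_t$. By (1), three such sets together represent $|\hat Z_t|$, and six represent $2|\hat Z_t|$. Now (2.3) applies. □

**(3.2) Theorem.** *There is an absolute constant $c$ such that every $n$-node graph of treewidth at least $(N\log n)^c$ has cycles of lengths $d,2d,\dots,Nd$ for some $d$.*

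**Proof.** The hypothesis implies $N\le n$. Take $q=2Nn$, so that $T=O(N\log^3n)$. By the theorem of Chekuri and Chuzhoy [1], treewidth polynomial in $r$ forces a model of the $r\times r$ grid. For suitable $c$ we therefore have a model of the grid with $T(2T+2)$ columns and $2T+2$ rows. Its top two rows contain $T$ disjoint rectangles to which (3.1) applies. □

## 4. Grids with handles

A graph can be far from bipartite without having two disjoint odd cycles, as the Escher walls of Reed [17] show. Lemma (3.1) gives no odd progression in such a graph. We shall instead cut an odd cycle into two paths and represent twice the length of each. The sorting of handles into disjoint, nested and crossing families is standard, cf. Huynh, Joos and Wollan [11].

Put
$$w:=5T,\qquad J:=9T^3,\qquad \sigma:=(6J+3)w .$$

**(4.1) Lemma.** *Let $\Gamma$ be a grid with rows and columns $0,\dots,\sigma$, together with $J$ handles whose ends are distinct and lie in the columns $w,2w,\dots,\sigma-w$. If every cycle of $\Gamma$ with exactly one handle is odd, then $G$ has an odd progression.*

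**Proof.** Associate with each handle the interval of columns between its ends. If $T$ of these intervals are pairwise disjoint, close each of the corresponding handles to a cycle along row 1 and apply (3.1).

Otherwise $T-1$ points meet all the intervals, so more than $9T^2$ intervals have a common point. All their left ends precede all their right ends. Order them by their left ends. By the Erdős–Szekeres theorem, $3T$ of them have monotone right ends. Divide these into $T$ consecutive triples, numbered from left to right.

Consider triple $u$, with left ends in columns $x^-<x<x^+$ and right ends in columns $y^-<y<y^+$. Its middle handle joins $(x,0)$ to $(y,0)$. The intervals $[x^-,x^+]$ and $[y^-,y^+]$ of all triples are pairwise disjoint.

*Step 1. Two families of thetas.* A *theta* is the union of three internally disjoint paths, its *strands*, with the same two ends. We describe paths in the grid by listing their corners. For $r\in\{w,2w,\dots,Tw\}$ put $z:=(x,r)$ and $z':=(y,r)$.

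Let $A$ be the path that goes up from $z$, along the middle handle, and down to $z'$. The theta $\Phi(u,r)$ consists of $A$, the other two handles of the triple, and the paths
$$\begin{aligned}
&(x^-,0),\ (x^-,r+1),\ (x,r+1),\ z; &\qquad& (x^+,0),\ (x^+,r),\ z;\\
&(y^+,0),\ (y^+,r+1),\ (y,r+1),\ z'; && (y^-,0),\ (y^-,r),\ z'.
\end{aligned}$$
The theta $\Psi(u,r)$ has the strands
$$\begin{aligned}
U:\ &z,\ (x,r+3),\ (y,r+3),\ z';\\
U':\ &z,\ (x+1,r),\ (x+1,r+2),\ (y-1,r+2),\ (y-1,r),\ z';\\
U'':\ &z,\ (x,r-1),\ (x-1,r-1),\ (x-1,r+4),\ (y+1,r+4),\ (y+1,r-1),\ (y,r-1),\ z'.
\end{aligned}$$
For fixed $r$ the thetas $\Phi(u,r)$ are pairwise disjoint. For fixed $u$ so are the thetas $\Psi(u,r)$.

Each theta contains three cycles, which we mark as follows. For a cycle of $\Phi(u,r)$, take its lowest nodes in the columns $[x^-,x^+]$ and mark the downward edges at the three leftmost of them. For a cycle of $\Psi(u,r)$, mark the rightward edges at the three lowest nodes of its rightmost column. Listing the three profiles gives vectors $\varphi(u,r)$ and $\psi(u,r)$ in $\mathbb Z_q^9$.

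*Step 2. The two cycles.* For each $r$, apply (2.1) to the vectors $\varphi(u,r)$ in order of increasing $u$. For each $u$, apply it to the vectors $\psi(u,r)$ in order of decreasing $r$. Fewer than $T^2$ pairs $(u,r)$ fail to be spanned in one of their two sequences. Fix a pair that is spanned in both, and put
$$C_0:=U\cup U',\qquad C_1:=A\cup U .$$
Let $P$ be the part of $U$ in row $r+3$. The cycle $C_1$ contains exactly one handle and is therefore odd.

The thetas $\Phi(u,r)$ and $\Psi(u,r)$ use the same three edges at $z$, and the same three edges at $z'$. Hence their lifts have the same two nodes of degree three. For the strands $\hat A$ and $\hat U$ of these lifts it follows that $|\hat C_1|=|\hat A|+|\hat U|$.

In any theta, twice the length of a strand is the sum of the lengths of the two cycles containing it, minus the length of the third cycle. By (1), $2|\hat C_1|$ is therefore congruent to a signed sum of the nine coordinates of $\varphi(u,r)$ and the nine coordinates of $\psi(u,r)$. Also, $|\hat C_0|$ is congruent to the sum of three coordinates of $\psi(u,r)$.

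To represent both numbers $R$ times, we need $9R$ coordinates of $\varphi(u,r)$ and $12R$ coordinates of $\psi(u,r)$, counted with multiplicity. Assign a different spanning set to each of them. In every theta of that set, select the cycle and the two marked edges that give this coordinate as a gap. The thetas concerned are of the form $\Phi(s,r)$ with $s<u$ or $\Psi(u,r')$ with $r'>r$. Those of the first kind have no node below row $r+1$ and lie in the columns of their own triples. Those of the second kind have no node above row $r+w-1$. So they are all disjoint from each other and from $C_0\cup C_1$.

*Step 3. The legs.* The legs of the thetas $\Phi(s,r)$ descend in distinct columns to the left of $x$. We take them to $P$ by the left routing. They stay in columns at most $x+2T$ and in rows at most $r+3+2T<r+w-1$.

The at most $2T$ legs of the thetas $\Psi(u,r')$ start in distinct rows. The $i$-th of them from the top goes right to column $y+1+i$, up to row $r+4+2T-i$, left to column $y-2T-1+i$, and up to $P$. These paths are nested around the right-hand side of the thetas $\Psi(u,r')$. They are pairwise disjoint, stay in columns at least $y-2T$, and lie below row $r+3$ except for their last nodes.

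Since $y-x\ge w>4T$, legs of different kinds do not meet. The two legs of one cycle end at consecutive nodes of $P$. The switches are thus independent, and (2.3) gives an odd progression. □

## 5. Finding a bipartite block

We use two known theorems. Let $\chi$ assign 0 or 1 to some of the nodes of a graph. A path between two distinct such nodes $a,a'$ is *breaking* if its length plus $\chi(a)+\chi(a')$ is odd.

**(5.1) Theorem** (Geelen, Gerards, Reed, Seymour and Vetta [6]). *Let $A$ be a set of nodes of a graph and let $\chi:A\to\{0,1\}$. Either there are $J$ disjoint breaking paths with ends in $A$, or some set of at most $2J-2$ nodes meets all such paths.*

In [6] this is stated for odd paths with both ends in a given set. Our form follows by attaching to each $a\in A$ a pendant path of length $2-\chi(a)$ and taking the free ends as the given set.

An *$r$-wall* has $r$ disjoint paths called rows and $r$ disjoint paths called columns. Each row meets each column in a path. These intersections, with the pieces of the rows and columns between them, form a model of the $r\times r$ grid. For $Z\subseteq V$, call a subgraph *$Z$-heavy* if it contains more than $\frac23|Z|$ nodes of $Z$.

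**(5.2) Theorem** (Kawarabayashi, Thomas and Wollan [14]; Thilikos and Wiederrecht [19, Section 4.2]). *There is a constant $c_1\ge1$ such that for every $r\ge3$, every graph $G$ and every $Z\subseteq V$, one of the following holds.*

(a) *For some set $X$ of at most $c_1r^{20}$ nodes, $G-X$ has no $Z$-heavy component.*

(b) *There is an $r$-wall in $G$ such that, whenever $|Y|<r$, any $Z$-heavy component of $G-Y$ contains a row of the wall.*

In the language of these papers, (b) holds because the tangle of the wall is a truncation of the tangle of $Z$.

The next lemma follows the pattern of [6], where the absence of many disjoint breaking paths also leads to a bipartite block.

**(5.3) Lemma.** *There is an integer $k\le(2Nb)^{O(1)}$ with the following property. If $G$ has no odd progression and $Z\subseteq V$, then there are sets $X,B\subseteq V$ such that*

(a) *$|X|\le k$;*

(b) *$B$ is empty or is the node set of a 2-connected bipartite block of $G-X$;*

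(c) *$G-X-B$ has no $Z$-heavy component.*

**Proof.** Put $r:=12JT(\sigma+1)$ and $k:=\lceil c_1r^{20}\rceil$. In case (5.2)(a) we take $B=\emptyset$. So assume (5.2)(b), and consider the model of the $r\times r$ grid given by the wall.

*Step 1. A bipartite band.* Divide the top $2(\sigma+1)$ rows of the grid into $T$ disjoint *bands*, each of $12J(\sigma+1)$ consecutive columns. Suppose a band contains an odd cycle. Since the band is 2-connected, it contains two disjoint paths from its lower corners to that cycle. These corners are therefore joined in the band by paths of both parities. Closing the appropriate one along the row just below the band gives an odd cycle.

If this were possible in every band, (3.1) would give an odd progression. Hence some band has a bipartite lift. Let $\chi$ be a 2-coloring of this lift.

*Step 2. The set $X$.* Divide the lower half of this band into square grids $\Gamma_1,\dots,\Gamma_{12J}$, each with its own rows and columns $0,\dots,\sigma$. Delete all edges between different squares. Between a square and the upper half, keep only the $6J+2$ edges in the columns $w,2w,\dots,\sigma-w$ of the square, and call them its *links*. Let $\Delta$ be what remains of the band, and let $G_i$ be the lift of $\Gamma_i$.

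The edges of $\hat\Delta$ with exactly one end in $G_i$ correspond one-to-one to the links of $\Gamma_i$, and they have distinct outer ends. Let $A_i$ be the set of these outer ends. Apply (5.1) to $A_i$ and $\chi$ in the graph $G-V(G_i)$.

Suppose there are $J$ disjoint breaking paths. Extend each by the two edges entering $G_i$. They remain breaking, and together with $G_i$ they form a model of $\Gamma_i$ with $J$ handles. As $\chi$ is a 2-coloring of $G_i$, every cycle with exactly one handle is odd. This contradicts (4.1). Hence some set $X_i\subseteq V\setminus V(G_i)$ of at most $2J-2$ nodes meets all breaking paths of $G-V(G_i)$ with ends in $A_i$.

Join two indices $i,j$ if $X_i$ meets $G_j$ or $X_j$ meets $G_i$. This gives a graph on $12J$ indices with average degree at most $4J-4$. By Turán's theorem it has three pairwise nonadjacent indices, say $1,2,3$. Put $X:=X_1\cup X_2\cup X_3$. Then $|X|<6J$, and $X$ is disjoint from $G_1,G_2,G_3$.

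*Step 3. The block $B$.* Choose two rows of the upper half whose trees and paths avoid $X$. For each $i\le3$, choose two columns through links of $\Gamma_i$ with the same property. Keep the six columns from the higher of the two rows down to the squares, and keep the two rows between the outermost of these columns. Together with $\Gamma_1,\Gamma_2,\Gamma_3$ they form a 2-connected subgraph of $\Delta$. Its lift $D$ is a 2-connected subgraph of $\hat\Delta-X$ containing $G_1,G_2,G_3$. Let $B$ be the node set of the block of $G-X$ that contains $D$.

Suppose this block is not bipartite. Then two nodes of $D$ are joined in it by paths of both parities, and one of these is breaking. Cut this path at its nodes in $D$. At least one piece $Q$ is breaking. Only the ends of $Q$ lie in $D$, so $Q$ is disjoint from one of $G_1,G_2,G_3$, say $G_1$.

In $D$ take two disjoint paths from the ends of $Q$ to $G_1$, and stop each just before it enters $G_1$. They stop at nodes of $A_1$. With $Q$ they form a breaking path in $G-V(G_1)$ that avoids $X_1$, a contradiction. This proves (b).

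Finally, let $C$ be a component of $G-X-B$. It has at most one neighbor in $B$, because $B$ spans a block of $G-X$. So the set $Y$ of its neighbors has at most $6J<r$ elements. If $C$ were $Z$-heavy, it would contain a row of the wall. Each of the $\sigma+1$ columns of the wall passing through $G_1$ would then meet both $C$ and $B$, and hence $Y$. This is impossible, since $\sigma+1>6J$. Thus (c) holds. □

## 6. The algorithm

We combine the separator recursion of Robertson and Seymour [18] with a minimum cut computation in each bipartite block. In effect this is dynamic programming on a bipartite tree decomposition, cf. [13].

For $W\subseteq V$, let $\partial W$ be the set of nodes outside $W$ that have a neighbor in $W$. Given a labeling $x\in\{0,1\}^{\partial W}$, define
$$f_W(x):=\max\ \sum c_{uv}\,|x_u-x_v| .$$
The sum is over the edges with at least one end in $W$, and the maximum is over all 0–1 extensions of $x$ to $W$. Thus $f_V$ is the weight of a maximum cut.

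The following procedure has an integer parameter $\kappa$. It either computes the table $f_W$ or reports failure.

**(6.1)** The input is a nonempty set $W$ with $|\partial W|\le3\kappa+5$. Let $H$ be the subgraph induced by $W\cup\partial W$. Let $Z$ consist of $\partial W$ and one node of $W$.

**(6.2)** Enumerate the sets $X$ of at most $\kappa$ nodes of $H$ and the blocks of $H-X$, to find sets $X,B$ that satisfy (5.3)(b) and (c) in $H$. If there are none, report failure. Otherwise put $Y:=X\cup Z$.

**(6.3)** For the node set $W'$ of each component of $H-Y-B$, compute $f_{W'}$ recursively.

**(6.4)** For each labeling of $Y$, find its best extension to $B\setminus Y$ by the minimum cut computation described below. To obtain $f_W(x)$, take the best value over the labelings of $Y$ that extend $x$.

We run the procedure on $W=V$ with $\kappa=1,2,\dots$ until no call reports failure. A maximum cut is then recovered from the stored optimal labelings. □

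We first check that the recursive calls are legitimate. A set $W'$ in (6.3) is a subset of $W$ and lies in a component $C$ of $H-X-B$. The set $\partial W'$ consists of nodes of $X$, nodes of $Z$ in $C$, and at most one node of $B$. Hence
$$|\partial W'|\le\kappa+\tfrac23(3\kappa+6)+1=3\kappa+5 .$$

Next consider (6.4). Once $Y$ is labeled, each table $f_{W'}$ depends on at most one remaining variable, which belongs to $B\setminus Y$. The same holds for the term of each edge between $Y$ and $B\setminus Y$. So the function to be maximized is a constant, plus terms in single variables, plus the sum of $c_{uv}|x_u-x_v|$ over the edges inside $B\setminus Y$.

These edges form a bipartite graph. Replace $x_v$ by $1-x_v$ on one color class. Each edge term becomes $c_{uv}-c_{uv}|x_u-x_v|$. We therefore have to minimize $\sum c_{uv}|x_u-x_v|$ plus terms in single variables. This is a minimum $[s,t]$-cut problem, in which the single-variable terms are represented by edges to $s$ or $t$. Hence every run without failure is correct.

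The sets $W'$ of one call are disjoint and omit the node of $W$ chosen in (6.1). A run therefore makes at most $n$ calls. As $|Y|\le4\kappa+6$, each call needs $n^{O(\kappa)}$ steps, where an arithmetic operation on weights counts as one step.

If $G$ has no odd progression for the parameters $N,q$, then neither has any subgraph. By (5.3), the algorithm then stops with $\kappa\le k$, and its total time is
$$n^{(2N\log q)^{O(1)}}. \tag{2}$$

Now let $G\in\mathcal G_L$, and take $N=h_L(n)+1$ and $q=2Nn$. An odd progression would consist of cycles of lengths exactly $d,2d,\dots,Nd$, with $d$ odd and $Nd\le n$. This contradicts the definition of $h_L(n)$. Since $\log q=O(\log n)$, the bound (2) gives our main result.

**(6.5) Theorem.** *There is an absolute constant $c$ such that, for every set $L$, the algorithm finds a maximum weight cut of every $n$-node graph in $\mathcal G_L$ in time $2^{((h_L(n)+1)\log n)^c}$.* □

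## 7. Lower bounds and examples

The lower bounds come from a familiar reduction. In this section the instances to be reduced have unit weights and no isolated nodes.

**(7.1) Lemma.** *Let $G$ arise from $H$ by replacing each edge $e$ with a path of odd length $\ell_e$. Then the size of a maximum cut of $G$ exceeds that of $H$ by $\sum_e(\ell_e-1)$.*

**Proof.** If the ends of $e$ are on different sides, all $\ell_e$ edges of its path can be cut. Otherwise the largest possible number is $\ell_e-1$. □

As $L$ need not be computable, the converse of (6.5) requires a nonuniform assumption. We use the following variant of the exponential time hypothesis.

(H) *There is an $\varepsilon>0$ such that, for all sufficiently large $m$, no Boolean circuit of size at most $2^{m^\varepsilon}$ computes the maximum cut size of all graphs with $m$ edges.*

**(7.2) Theorem.** *Let $L$ be any set of positive integers.*

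(a) *Assume* (H). *The max-cut problem on $\mathcal G_L$ is solvable in time $2^{(\log n)^{O(1)}}$ if and only if $h_L(n)\le(\log n)^{O(1)}$. It is solvable in time $2^{n^{o(1)}}$ if and only if $h_L(n)\le n^{o(1)}$.*

(b) *Suppose that $\ell\in L$ can be tested in time polynomial in $\ell$, and that $h_L(n)\ge n^\delta$ for some $\delta>0$ and all large $n$. Then the max-cut problem on $\mathcal G_L$ is NP-hard.*

**Proof.** Let the odd number $d$ attain $h_L(n)$, and let $H$ have $m\le h_L(n)$ edges. Replace every edge of $H$ by a path of length $d$. The new graph has at most $(d+1)m\le2n$ nodes. Its cycle lengths are among $d,2d,\dots,md$, so it belongs to $\mathcal G_L$. By (7.1), its maximum cut size determines that of $H$.

In (b) we may take $n$ polynomial in $m$ and find a suitable $d$ by enumeration. The reduction is then polynomial.

In (a), sufficiency follows from (6.5). Conversely, suppose an algorithm for $\mathcal G_L$ has a nondecreasing time bound $t(n)\ge n$. Building $d$ into the reduction gives circuits of size $t(2n)^{O(1)}$ for the graphs with $h_L(n)$ edges. By (H), $h_L(n)^\varepsilon=O(\log t(2n))$. This proves necessity in both statements. □

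In the following examples only odd lengths are forbidden, so all bipartite graphs belong to $\mathcal G_L$.

1. Forbid each odd length independently with a fixed probability $\delta>0$. The probability that $h_L(n)\ge N$ is at most $n(1-\delta)^{N/2}$. By the Borel–Cantelli lemma, almost surely $h_L(n)=O(\log n)$, and the algorithm is quasi-polynomial.

2. Forbid the odd lengths with an even number of prime factors, counted with multiplicity. For odd $d$, one of $d$ and $3d$ is forbidden. So $h_L(n)\le2$, and the algorithm is quasi-polynomial.

3. Forbid the odd lengths with odd binary digit sum. For $1\le j\le2^s$, the number $j(2^s-1)=(j-1)2^s+(2^s-j)$ has digit sum $s$. Taking $s$ even gives $h_L(n)=\Omega(\sqrt n)$, and the problem is NP-hard.

4. Forbid the odd squares. For an odd prime $d$, none of $d,2d,\dots,(d-1)d$ is a square. Again $h_L(n)=\Omega(\sqrt n)$, and the problem is NP-hard.

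Finally we show that the logarithms in (3.2) and (6.5) cannot be omitted. We use the fact that, under the exponential time hypothesis, there is a $\delta>0$ for which the max-cut problem on graphs with $m$ edges has no $O(2^{\delta m})$ algorithm. This follows from the sparsification lemma of [12] and the reductions of [5].

**(7.3) Proposition.** (a) *There are arbitrarily large $n$-node graphs of treewidth $\Omega(\log n)$ in which no cycle is exactly twice as long as another.*

(b) *Under the exponential time hypothesis, there is no constant $C$ such that the max-cut problem on $\mathcal G_L$ has an $O(n^C)$ algorithm whenever $h_L$ is bounded.*

**Proof.** For an odd prime $p$, let $L_p$ be the set of positive integers with no digit $p-1$ in base $p$. For every $d$, the last nonzero digit of one of $d,2d,\dots,(p-1)d$ equals $p-1$. In particular $h_{L_p}\le p-2$.

Let $H$ have $m$ edges and put $t:=\lceil m/(p-2)\rceil$. Replace the edges by paths of lengths $1,p,\dots,p^{t-1}$, using each length at most $p-2$ times. No carries occur when these lengths are added along a cycle, so the new graph lies in $\mathcal G_{L_p}$. It has at most $2m+p^t$ nodes.

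For (a), take $p=3$ and let $H$ be a cubic expander, which has treewidth $\Omega(m)$. For (b), an $O(n^C)$ algorithm for $\mathcal G_{L_p}$ would, by (7.1), solve all instances with $m$ edges in time $O(2^{C'm(\log p)/(p-2)})$, where $C'$ does not depend on $p$. This is impossible for large $p$. □

## 8. Conclusions

The algorithm works unchanged if a linear function of the node labels is added to the objective. Since $-2x_ux_v=|x_u-x_v|-x_u-x_v$ for 0–1 variables, Theorem (6.5) also holds for the maximum weight stable set problem.

The algorithm is polynomial on the classes studied in [9], although slower than the method given there. Suppose no odd cycle is longer than $2K+1$, and let $N=q$ be a power of two greater than $2K+2$. An odd progression would contain all residues modulo $q$, among them $q-1$. So none exists, and (2) applies.

Our classification does not separate polynomial from quasi-polynomial time. We do not know whether a bounded $h_L$ always gives a polynomial algorithm. By (7.3), under the exponential time hypothesis, the degrees of such polynomials cannot have a common bound. A first step would be to decide whether, for fixed $N$, treewidth of order $\log n$ suffices in Theorem (3.2).
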